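\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EV}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tF}{\tilde{F}}
\newcommand{\hF}{\hat{F}}
\newcommand{\hDelta}{\hat{\Delta}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{An elementary proof of coverage for conformal classification with noisy labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the adaptive conformal classifier of Sesia, Wang and Tong has label-conditional coverage under random label contamination. The proof uses no concentration inequality. A constant that the algorithm already computes controls every error term, so a triangle inequality gives coverage with a smaller finite-sample correction, and a lattice-path count then recovers the original one. The guarantee holds for all sample sizes and significance levels, provided that a label is always included when its corrected target level exceeds one. A counterexample shows that the original statement is false without a proviso of this kind. The same argument yields the matching coverage upper bound under fewer assumptions.
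\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Conformal inference \cite{vovk} uses held-out data to turn a classifier into prediction sets with guaranteed coverage. If the held-out labels are noisy, the usual guarantee concerns the noisy label of the test point, whereas one wants to cover its true label. Sesia, Wang and Tong \cite{swt} solved this problem for a known contamination matrix. Their algorithm inverts the matrix to estimate the clean distribution of the conformity scores, and raises the target level from $1-\alpha$ to $1-\alpha+\delta$ to pay for the estimation error.

Their main result, Theorem~2, states that this algorithm has label-conditional coverage $1-\alpha$. (All references to \cite{swt} are to the arXiv text.) Its proof splits the error into two parts. The first is controlled by a constant $c(\cdot)$ defined through uniform order statistics. The second is handled in two lemmas, which combine the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's sharp constant \cite{dkw,massart}, a union bound over the classes, and two different conversions of a tail bound into an expectation.

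\subsection{Preview of the results and outline}

We show that the split is unnecessary. The total error is a signed combination of the errors of $K$ empirical distribution functions, and $c(\cdot)$ bounds each of them in either direction. Coverage follows at once, with the correction
\begin{align} \label{eq:delta-new}
  \delta^{\circ}_k := \sum_{l=1}^{K} |V_{kl}| \, c(n_l),
\end{align}
where $V$ is the inverse contamination matrix and $n_l$ counts the calibration points with noisy label $l$. To see that the correction of \cite{swt} is at least $\delta_k^\circ$, we only need $c(m) \leq 1/\sqrt{m}$, which we prove by counting paths. This removes the DKW inequality, the union bound and both tail computations. It also removes the factor depending on $K$ and $\log n_*$ from the correction, where $n_* = \min_l n_l$.

Section~\ref{sec:prelim} recalls the algorithm. Section~\ref{sec:results} states the coverage theorem, explains why target levels above one require a convention, and gives an upper bound. Section~\ref{sec:discussion} concludes. All proofs are in the Appendix, and Section~\ref{app:main} contains the whole proof of the main theorem.

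\subsection{Related work}

The model, the algorithm, the constant $c(\cdot)$ and the strategy of bounding the error uniformly over thresholds come from \cite{swt}. Earlier, Einbinder et al.\ \cite{einbinder} found conditions under which ignoring label noise is conservative.

The closest later work is that of Clarkson et al.\ \cite{clarkson}. Their correction for marginal coverage is a weighted sum of per-class error bounds, so the idea of treating the classes one at a time is already present there. Bortolotti et al.\ \cite{bortolotti} also develop a noise-adaptive method with marginal coverage. Penso, Goldberger and Fetaya \cite{penso} work directly with the estimated clean distribution function, as we do, and deduce a high-probability marginal guarantee for uniform noise from the DKW inequality. These papers analyze their own procedures, while our subject is the label-conditional guarantee of \cite{swt} with its original constants. Reeve \cite{reeve} gives a short martingale proof of Massart's inequality; we avoid that inequality altogether.

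Our tools are classical, and Lemma~\ref{lem:c} is not new. Comparing a sample with an independent copy is the symmetrization device of Vapnik and Chervonenkis \cite{vc}, and the path count is due to Gnedenko and Korolyuk \cite{gk}. We give both arguments in full.

\section{Preliminaries} \label{sec:prelim}

\subsection{Problem statement}

Let $(X_i,Y_i,\tilde{Y}_i)$, for $i \in [n+1] = \{1,\ldots,n+1\}$, be i.i.d.\ copies of $(X,Y,\tilde Y)$. Here $X$ is a feature vector, $Y \in [K]$ is a hidden true label, $\tilde{Y} \in [K]$ is an observed noisy label, and $K \geq 2$. Given $\alpha \in (0,1)$ and the pairs $(X_i,\tilde Y_i)$ for $i \in [n]$, we seek a set $\hat{C}(X_{n+1})$ such that
\begin{align} \label{eq:goal}
  \P{Y_{n+1} \in \hat{C}(X_{n+1}) \mid Y_{n+1} = k} \geq 1-\alpha \qquad \text{for all } k \in [K].
\end{align}
The contamination model is that of \cite{swt}.

\begin{assumption} \label{ass:model}
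The variables $\tilde{Y}$ and $X$ are independent given $Y$. The matrix with entries $M_{kl} = \mathbb{P}[Y=l \mid \tilde{Y}=k]$ has a known inverse $V$.
\end{assumption}

The rows of $M$ sum to one, and hence so do those of $V$. We write $v_k := \sum_{l \neq k} |V_{kl}|$.

The observations are split at random into a training set and a calibration set. The training set is used to fit an arbitrary score function $\hat{s}(x,k) \in [0,1]$. As in the proofs of \cite{swt}, thresholds $\htau_1,\ldots,\htau_K$ determine the prediction set
\[
  \hat{C}(x) = \{k \in [K] : \hat{s}(x,k) \leq \htau_k\}.
\]
With $\hat s$ held fixed, let $F_l^k$ and $\tF_l^k$ be the distribution functions of $\hat{s}(X,k)$ given $Y=l$ and given $\tilde{Y}=l$, respectively. They need not be continuous. Conditioning on $Y$ and using Assumption~\ref{ass:model} gives $\tF_l^k = \sum_j M_{lj} F_j^k$. Therefore,
\begin{align} \label{eq:inversion}
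  F_k^k = \sum_{l=1}^{K} V_{kl} \tF_l^k.
\end{align}

\subsection{The adaptive calibration algorithm}

Let $n_l$ be the number of calibration points with noisy label $l$, and let $\hF_l^k$ be the empirical distribution function of their scores $\hat{s}(X_i,k)$. For $l=k$, denote the sorted scores by $S^k_{(1)} \leq \cdots \leq S^k_{(n_k)}$. The algorithm is defined when $n_* := \min_l n_l \geq 1$; if $n_*=0$, we output all labels.

Algorithm~1 of \cite{swt} estimates $\Delta_k := F_k^k - \tF_k^k$ by
\[
  \hDelta_k := \sum_{l=1}^{K} V_{kl} \hF_l^k - \hF_k^k.
\]
For a correction $\delta \geq 0$, which may depend on $k$ and on $n_1,\ldots,n_K$, it sets
\begin{align} \label{eq:rule}
\begin{split}
  \hI_k & := \left\{ i \in [n_k] : \frac{i}{n_k} + \hDelta_k(S^k_{(i)}) \geq 1-\alpha+\delta \right\}, \\
  \htau_k & := S^k_{(\min \hI_k)} \ \text{ if } \hI_k \neq \emptyset, \qquad \htau_k := 1 \ \text{ otherwise}.
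\end{split}
\end{align}
We call $1-\alpha+\delta$ the \emph{target level}. The correction chosen in \cite{swt} is
\begin{align} \label{eq:delta-old}
  \delta(n_k,n_*) := c(n_k) + \frac{2 v_k}{\sqrt{n_*}} \min \left\{ K \sqrt{\frac{\pi}{2}},\ \frac{1}{\sqrt{n_*}} + \sqrt{\frac{\log(2K n_*)}{2}} \right\},
\end{align}
where, for the order statistics $U_{(1)} \leq \cdots \leq U_{(m)}$ of $m$ independent uniform variables on $[0,1]$,
\[
  c(m) := \EV{ \max_{i \in [m]} \left( \frac{i}{m} - U_{(i)} \right) }.
\]

\section{Coverage under a known contamination model} \label{sec:results}

\subsection{A coverage lower bound}

Let $\cG$ be the $\sigma$-field generated by the split, the fitted score function and the noisy calibration labels. The counts $n_l$ are fixed given $\cG$.

\begin{theorem} \label{thm:main}
Suppose the data are i.i.d.\ and Assumption~\ref{ass:model} holds. Let $\alpha \in (0,1)$ and $k \in [K]$, and define $\delta_k^\circ$ by~\eqref{eq:delta-new}.
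\begin{enumerate}
\item[(i)] If $n_* \geq 1$, rule~\eqref{eq:rule} with any correction $\delta \geq \delta_k^\circ$ satisfies
\[
  \P{Y_{n+1} \in \hat{C}(X_{n+1}) \mid Y_{n+1} = k, \cG} \geq 1 - \max\{\alpha, \delta_k^\circ\}.
\]
\item[(ii)] If $n_* \geq 1$, then $\delta_k^\circ \leq c(n_k) + 2v_k/\sqrt{n_*} \leq \delta(n_k,n_*)$.
\item[(iii)] Apply rule~\eqref{eq:rule} with $\delta = \delta(n_k,n_*)$, or with any other $\delta \geq \delta_k^\circ$, under the convention that $\htau_k = 1$ whenever the target level exceeds one. Then~\eqref{eq:goal} holds.
\end{enumerate}
\end{theorem}

Part~(iii) with $\delta=\delta(n_k,n_*)$ is Theorem~2 of \cite{swt}, apart from the convention discussed next. It assumes nothing about the accuracy of the classifier, the signs of the entries of $V$, or ties among the scores.

\subsection{Target levels above one}

It is natural to include a label automatically when its target level exceeds one, and \cite{penso} describes the method in this way. However, the convention is not stated in \cite{swt}, and it does not follow from~\eqref{eq:rule}. Since $V$ may have negative entries, the estimate $\hF_k^k+\hDelta_k$ can itself exceed one.

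The proof in \cite{swt} needs the convention as well. On the event $\hI_k \neq \emptyset$, it bounds the miscoverage by $\alpha - \delta$ plus an error term, and it then averages this bound over all calibration samples. When $\hI_k = \emptyset$ the miscoverage is zero, but if $\delta > \alpha$ the bound may be negative. This gap cannot be closed without changing the statement.

\begin{proposition} \label{prop:counter}
There exist a distribution satisfying Assumption~\ref{ass:model}, a score function, a calibration size and an $\alpha \in (0,1)$ for which rule~\eqref{eq:rule} with $\delta = \delta(n_k,n_*)$, applied without the convention, violates~\eqref{eq:goal}.
\end{proposition}

The example uses an extremely small $\alpha$, so it is a formal obstruction and not a practical concern. For the unmodified rule, parts (i) and (ii) give coverage $1-\alpha$ whenever $\delta_k^\circ \leq \alpha$. This includes the whole range $\delta(n_k,n_*) \leq \alpha$ in which the original argument applies. When $\delta_k^\circ > \alpha$, we claim only coverage $1-\delta_k^\circ$ for that rule.

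\subsection{A coverage upper bound}

The lemma behind Theorem~\ref{thm:main} also shows that the prediction sets are not too conservative.

\begin{theorem} \label{thm:upper}
In the setting of Theorem~\ref{thm:main}, suppose that $n_* \geq 1$, that $\tF_k^k$ is continuous, and that $\lambda \tF_k^k - \Delta_k$ is nondecreasing for some $\lambda \geq 0$. Then rule~\eqref{eq:rule} with any $\delta \geq 0$ satisfies
\begin{align*}
  & \P{Y_{n+1} \in \hat{C}(X_{n+1}) \mid Y_{n+1} = k, \cG} \\
  & \qquad \leq 1 - \alpha + \delta + c(n_k) + \frac{2v_k}{\sqrt{n_*}} + \frac{\lambda}{n_k+1} \sum_{j=1}^{n_k+1} \frac{1}{j}.
\end{align*}
\end{theorem}

The convention plays no role here, because the bound exceeds one when $\delta>\alpha$.

Assumption~2 of \cite{swt} asks that each $\tF_l^k$ have a density at most $f_{\max}$, and that the density of $\tF_k^k$ be at least $f_{\min}>0$ on $(0,1)$. Since $\Delta_k = \sum_{l \neq k} V_{kl} (\tF_l^k - \tF_k^k)$, we may then take $\lambda = v_k f_{\max}/f_{\min}$. By Theorem~\ref{thm:main}(ii), the excess coverage under~\eqref{eq:delta-old} is at most
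\[
  2\delta(n_k,n_*) + \frac{v_k}{n_k+1} \cdot \frac{f_{\max}}{f_{\min}} \sum_{j=1}^{n_k+1} \frac{1}{j}.
\]
This implies Theorem~3 of \cite{swt}, without its Assumptions~3 and~4. If $M_{kk}>0$, the density bounds can also be dropped: $\tF_k^k - M_{kk} F_k^k$ is nondecreasing, so $\lambda = 1/M_{kk}-1$ is admissible.

\section{Discussion} \label{sec:discussion}

The validity of the adaptive method rests on the linear identity~\eqref{eq:inversion} and on the symmetry of the uniform distribution. The resulting correction $\delta_k^\circ$ can be computed by the same simulation of $c(\cdot)$ that the algorithm already runs. As the threshold~\eqref{eq:rule} is nondecreasing in $\delta$, using it in place of~\eqref{eq:delta-old} never enlarges a prediction set.

We have not treated the extensions in \cite{swt} to an estimated contamination matrix or to other notions of coverage. We also leave open the exact range of $\alpha$ for which the unmodified rule is valid at every sample size.

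\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Mathematical proofs}

\subsection{The coverage lower bound} \label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Condition on $\cG$. Then $\hF_l^k$ is the empirical distribution function of $n_l$ independent draws from $\tF_l^k$. Since the test point is independent of the other data, the coverage equals $\mathbb{E}[F_k^k(\htau_k)]$. Define
\[
  Z := \sup_{t \in \mathbb{R}} \sum_{l=1}^{K} V_{kl} \left[ \hF_l^k(t) - \tF_l^k(t) \right].
\]
Taking $t=1$ shows that $Z \geq 0$. Applying Lemma~\ref{lem:c}(a) below to each summand, with the sign of $V_{kl}$, gives $\mathbb{E}[Z] \leq \delta_k^\circ$.

If $\hI_k \neq \emptyset$, then~\eqref{eq:inversion}, \eqref{eq:rule} and the inequality $\hF_k^k(S^k_{(i)}) \geq i/n_k$ give
\[
  F_k^k(\htau_k) + Z \geq \hF_k^k(\htau_k) + \hDelta_k(\htau_k) \geq 1-\alpha+\delta_k^\circ.
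\]
Otherwise $\htau_k=1$, so $F_k^k(\htau_k) + Z \geq 1$. Taking expectations,
\[
  \EV{F_k^k(\htau_k)} \geq \min\{1-\alpha+\delta_k^\circ,\, 1\} - \delta_k^\circ = 1 - \max\{\alpha,\delta_k^\circ\}.
\]

(ii) The rows of $V$ sum to one, so $|V_{kk}| \leq 1+v_k$. The first inequality now follows from Lemma~\ref{lem:c}(b). For the second, the minimum in~\eqref{eq:delta-old} is at least one, because either $n_*=1$ or $2Kn_* \geq 8 > e^2$.

(iii) If $n_* \geq 1$ and $\delta \leq \alpha$, then $\delta_k^\circ \leq \alpha$, and (i) gives coverage at least $1-\alpha$ given $\cG$. In every other case the label $k$ is always included. Averaging over $\cG$ proves~\eqref{eq:goal}.
\end{proof}

\begin{lemma} \label{lem:c}
Let $\hF$ be the empirical distribution function of $m \geq 1$ independent draws from an arbitrary distribution function $F$. Then:
\begin{enumerate}
\item[(a)] both $\sup_t [\hF(t) - F(t)]$ and $\sup_t [F(t) - \hF(t)]$ have mean at most $c(m)$;
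\item[(b)] $c(m) \leq 1/\sqrt{m}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:c}]
(a) Let $G$ be the empirical distribution function of independent uniform variables $U_1,\ldots,U_m$. By definition, $\sup_{u \in [0,1]} [G(u)-u]$ has mean $c(m)$. So does $\sup_{u \in [0,1]} [u-G(u)]$, by the symmetry $U_i \mapsto 1-U_i$. Realizing the draws as the quantiles $F^{-1}(U_i)$ gives $\hF(t)-F(t) = G(u)-u$ at $u=F(t)$, which proves the claim.

(b) Let $G'$ be an independent copy of $G$, and set $W := m \sup_u [G(u) - G'(u)]$. Since $\mathbb{E}[G'(u)] = u$, Jensen's inequality gives $m\, c(m) \leq \mathbb{E}[W]$.

As $u$ increases, $m(G-G')$ traces a path of $m$ steps $+1$ and $m$ steps $-1$ in uniformly random order, and $W$ is its maximum. Fix $j \geq 1$. Reflection after the first visit to height $j$ is a bijection from those paths that reach $j$ to all $2m$-step paths from $0$ to $2j$, of which there are $\binom{2m}{m+j}$. Hence
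\[
  \mathbb{E}[W]
  = \sum_{j=1}^{m} \frac{\binom{2m}{m+j}}{\binom{2m}{m}}
  \leq \frac{4^m}{2\binom{2m}{m}}
  = \prod_{j=2}^{m} \frac{2j}{2j-1}
  \leq \prod_{j=2}^{m} \sqrt{\frac{j}{j-1}}
  = \sqrt{m},
\]
where the last inequality uses $2j-1 \geq 2\sqrt{j(j-1)}$.
\end{proof}

\subsection{Target levels above one}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $K=2$ and $200$ calibration points. Let $Y$ be uniform on $\{1,2\}$, and obtain $\tilde Y$ by flipping $Y$ with probability $1/4$. Then $V_{11}=3/2$ and $V_{12}=-1/2$, so $\hDelta_1 = (\hF_1^1 - \hF_2^1)/2$. Let $X$ be uniform on $[0,1]$ and independent of both labels, and put $\hat{s}(x,1)=x$ and $\hat{s}(x,2)=1-x$.

Consider the event that $100$ calibration points have $\tilde{Y}_i=1$ and $X_i<1/2$, while the other $100$ have $\tilde{Y}_i=2$ and $X_i>1/2$. Its probability $p = \binom{200}{100} 4^{-200}$ does not depend on $\alpha$. On this event $\hDelta_1(S^1_{(100)}) = 1/2$, and Lemma~\ref{lem:c}(b) gives
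\[
  \delta(100,100) \leq \frac{1+\sqrt{2\pi}}{10} < \frac{1}{2}.
\]
Thus $100 \in \hI_1$ and $\htau_1 < 1/2$, for every $\alpha$. The miscoverage given $Y_{n+1}=1$ is therefore at least $p/2$, and~\eqref{eq:goal} fails for all $\alpha < p/2$.
\end{proof}

\subsection{The coverage upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on $\cG$. By continuity, the scores $S^k_{(i)}$ are almost surely distinct and less than one. Let $\sigma$ be the largest of them that is strictly below $\htau_k$, or $\sigma=-1$ if there is none. Then
\[
  \hF_k^k(\sigma) + \hDelta_k(\sigma) \leq 1-\alpha+\delta.
\]
Indeed, if $\sigma = S^k_{(i)}$ then $i \notin \hI_k$ and $\hF_k^k(\sigma) = i/n_k$, while if $\sigma=-1$ the left-hand side is zero. Since $F_k^k = \tF_k^k + \Delta_k$, it follows that
\begin{align*}
  F_k^k(\htau_k) \leq 1-\alpha+\delta
  & + \left[ \tF_k^k(\htau_k) - \hF_k^k(\sigma) \right]
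    + \left[ \Delta_k(\sigma) - \hDelta_k(\sigma) \right] \\
  & + \left[ \Delta_k(\htau_k) - \Delta_k(\sigma) \right].
\end{align*}
The first bracket is the limit of $\tF_k^k(t) - \hF_k^k(t)$ as $t \uparrow \htau_k$, so its mean is at most $c(n_k)$ by Lemma~\ref{lem:c}(a). The second has mean at most $2v_k/\sqrt{n_*}$, by Lemma~\ref{lem:c} and the identity
\[
  \Delta_k - \hDelta_k = \sum_{l \neq k} V_{kl} \left[ (\tF_l^k - \hF_l^k) - (\tF_k^k - \hF_k^k) \right].
\]
The third is at most $\lambda [\tF_k^k(\htau_k) - \tF_k^k(\sigma)]$. This is $\lambda$ times the length of one of the intervals into which the points $\tF_k^k(S^k_{(i)})$, an ordered uniform sample of size $n_k$, divide $[0,1]$. It is classical that the longest such interval has mean length $(n_k+1)^{-1} \sum_{j=1}^{n_k+1} 1/j$; see \cite{holst}. Adding the three bounds completes the proof.
\end{proof}

\end{document}
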